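\documentclass[twoside,10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Condensation of the Group Optimum in the\\ Lowest Unique Positive Integer Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the conflict between the group and the individual when $n$ players
draw independently from a common distribution on $K$ numbers and prizes go to
the lowest unique choices. For all sufficiently large $K$, every $n\ge3$ and
every non-increasing list of prizes, we determine the form of the distribution
that is best for the group. It is uniform below a critical population. Above
it, the surplus players are sent to a single number, and the other numbers are
used equally. The jump occurs at $n=K+(\delta+o(1))\sqrt K$ with an explicit
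$\delta$, equal to $1.579\ldots$ for a single prize. For a single prize we also
find the large-$n$ efficiency of every symmetric Nash equilibrium. If
$K\ge(1+\epsilon)n/\ln n$, the prize is lost with probability $(1+o(1))/n$, and
for large $n$ the equilibrium is not evolutionarily stable.
\end{abstract}

\section{Introduction}

When individuals profit from being different from each other, the behavior that
is best for each of them need not be best for the group. A simple model of this
situation is the \emph{lowest unique positive integer} (LUPI)
game~\cite{zeng}. Each of $n\ge3$ players names one of the numbers
$1,\ldots,K$, and a prize goes to the smallest number that has been named
exactly once. If there is no such number, the prize is lost. Players who cannot
communicate or be told apart must use the same mixed strategy. One may then ask
which common strategy serves the group best, and how much is lost at a Nash
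equilibrium (NE).

Following Refs.~\cite{zeng,flitney}, Baek and Bernhardsson~\cite{bb} obtained
the exact payoffs for $K=n$. They checked for $n\le12$ that the uniform strategy
is best for the group, showed that the NE is not uniform, and concluded that the
game is a social dilemma. They also associated the NE with evolutionary
stability. The behavior of large games was left to extrapolation. When the
number of players is Poisson distributed, the NE obeys an explicit
recursion~\cite{ostling}. It uses about $n/\ln n$ numbers and loses the prize
with probability $1/(n+1)$~\cite{pigolotti}. These results depend on the
independence of the occupation numbers, which fails for fixed $n$.

On the side of the group, the closest work is that of Berend and
Kontorovich~\cite{bk}. They maximized the expected missing mass
$\sum_jp_j(1-p_j)^{n-1}$, which is proportional to the mean number of unique
choices. For every $K$, the maximizer is uniform or has one heavy element, and
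the change takes place at $n=K+(1+o(1))\sqrt{2K}$. Their argument uses the fact
that the mean is a sum of functions of one variable. The probability of having a
winner is not of this kind. Its complement is the probability in the strong
birthday problem~\cite{dasgupta}, which couples all the $p_j$ and is
exponentially small near the optimum.

We here solve the group's problem for large $K$, any $n$, and any non-increasing
list of prizes for the successive unique numbers (Theorems~\ref{th:form}
and~\ref{th:trans}). The LUPI game and the problem of Ref.~\cite{bk} are the two
extreme cases, with one prize and with $K$ equal prizes. The game $K=n$ turns
out to lie just below a discontinuous transition, beyond which the group does
best by giving up one number to absorb its surplus. We then return to a single
prize, find the efficiency of the NE for large fixed $n$
(Theorem~\ref{th:eff}), and show that it can be invaded by mutants when
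$K\ge(1+\epsilon)n/\ln n$ (Theorem~\ref{th:ess}).

\section{Enumeration}
\label{sec:enum}

Suppose that everyone uses $\vec p=(p_1,\ldots,p_K)$, with $K\ge2$. We call
$x_j=np_j$ the \emph{load} of number $j$. Let $X_j$ be the number of players who
choose $j$, and let $N$ count the $j$ with $X_j=1$. The $(r+1)$th lowest unique
number receives $w_r$, where $w_0\ge w_1\ge\cdots\ge w_{K-1}\ge0$ and $w_0>0$.
Each player expects $F/n$, with
\begin{equation*}
F(\vec x)=\sum_{r}w_r\,P(N>r).
\end{equation*}
A strategy is \emph{optimal} if it maximizes $F$. For example, with a single
unit prize, $K=2$ and $n=5$, we have $F=5p_1p_2(1-3p_1p_2)$. The uniform
strategy gives $5/16$, whereas $p_1p_2=1/6$ gives $5/12$.

Put $\phi(\zeta)=e^\zeta-(1-t)\zeta$, a series in $\zeta$ and $t$ with
nonnegative coefficients. The multinomial theorem gives
\begin{equation*}
E\,t^N=\frac{n!}{n^n}\,[\zeta^n]\prod_{j}\phi(x_j\zeta),
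\end{equation*}
where $[\zeta^n]$ extracts a coefficient. At $t=0$ this is the removal of linear
terms used in Ref.~\cite{bb}. We have $\sum_rt^rP(N>r)=(1-Et^N)/(1-t)$.
Differentiating the two factors $i$ and $j$, we find the effect of moving load
from $j$ to $i$:
\begin{equation}
\sum_rt^r(\partial_i-\partial_j)P(N>r)
=\frac{n!}{n^n}(x_j-x_i)\,[\zeta^{n-2}]\,\Phi(\zeta)
\{t+\beta(x_i\zeta,x_j\zeta)\}.
\label{eq:pair}
\end{equation}
Here $\partial_i=\partial/\partial x_i$, and
\begin{equation*}
\Phi(\zeta)=\prod_{l\ne i,j}\phi(x_l\zeta),\qquad
\beta(a,b)=e^a-1+(1-a)e^a\,\frac{e^{b-a}-1}{b-a}.
\end{equation*}
This disposes of the uncrowded games, including those of Ref.~\cite{bb}.

\begin{lemma}\label{lem:small}
If $n\le K$, the uniform strategy is the only optimal one.
\end{lemma}

\begin{proof}
Let $x_i=a$ be the smallest load, and let $x_j=b>a$. Each factor of $\Phi$ is
$\phi(a\zeta)$ plus $\zeta$ times a series with nonnegative coefficients. Hence
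$\Phi$ is a combination of terms $\zeta^h\phi(a\zeta)^m$ with $h+m\ge K-2$, whose
multipliers are polynomials in $t$ with nonnegative coefficients. The only
source of negative signs in Eq.~(\ref{eq:pair}) is the factor
$(1-a\zeta)e^{a\zeta}$. Since $(1-\zeta)e^\zeta=\phi-\zeta\phi'$,
\begin{equation*}
[\zeta^l]\,(1-a\zeta)e^{a\zeta}\phi(a\zeta)^m
=\Bigl(1-\frac{l}{m+1}\Bigr)[\zeta^l]\,\phi(a\zeta)^{m+1}.
\end{equation*}
Only $l\le n-2-h\le m$ occurs, so every contribution is nonnegative. The one
with $h=l=0$ gives $(\partial_i-\partial_j)F\ge w_0\{(b-a)/n\}^{n-1}>0$.
\end{proof}

The difficulty lies in $n>K$, where the signs are mixed. Until the end of
Sec.~\ref{sec:trans} we consider an arbitrary sequence of games with
$K\to\infty$ and $n\ge K$. Both $n$ and the prizes may vary freely along the
sequence, so the conclusions will be uniform in them. The letters $c$ and $C$
denote positive constants, and $A\asymp B$ means $cB\le A\le CB$.

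We use the classical device of conditioning independent
variables~\cite{kolchin}. Under $\PP_\lambda$, let the $X_j$ be independent
Poisson variables with means $\lambda_j$ and sum $Z$. For any $z>0$, the game is
recovered from $\vec\lambda=z\vec x$ by conditioning on $Z=n$. Put
$u(\lambda)=\lambda e^{-\lambda}$, and let $Y(\lambda,t)$ have the generating
function $\phi(\lambda\zeta)/\phi(\lambda)$. Thus $Y(\lambda,1)$ is Poisson, and
$Y(\lambda,0)$ is Poisson conditioned to differ from~$1$. With independent $Y$'s,
\begin{equation}
\EE_\lambda[t^N;Z=m]=\prod_j\{1-(1-t)u(\lambda_j)\}\;
P\Bigl(\sum_jY(\lambda_j,t)=m\Bigr).
\label{eq:tilt}
\end{equation}
The mean of $Y(\lambda,t)$ is
$\mu_t(\lambda)=\lambda+(1-t)\lambda(\lambda-1)/\phi(\lambda)$, and its variance
is $\lambda\mu_t'(\lambda)$. For $0\le t\le2$, both differ from $\lambda$ by
$O((1+\lambda)^2u(\lambda))$. We write $\mu=\mu_0$, so that $\mu(1)=1$ and
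$\mu'(1)=e/(e-1)$. We need a local limit theorem that allows very unequal loads.

\begin{lemma}\label{lem:llt}
Let $S$ be a sum of independent variables $Y(\lambda_j,t_j)$ with
$0\le t_j\le2$, and let $M$ and $V$ be its mean and variance. Suppose that
$\Lambda=\sum_j\lambda_j\to\infty$ and that the $\lambda_j\ge1/2$ add up to at
least $c\Lambda$. Then $V\asymp\Lambda$ and, uniformly in $m$,
\begin{equation*}
P(S=m)=(2\pi V)^{-1/2}e^{-(m-M)^2/2V}+O(1/\Lambda).
\end{equation*}
If $M$ is an integer, then $P(S=M-1)/P(S=M)=1+O(1/\Lambda)$.
\end{lemma}

\begin{proof}
The characteristic function of $Y(\lambda,t)$ is
\begin{equation*}
\chi(\theta)=e^{\lambda(e^{i\theta}-1)}\,
\frac{1-(1-t)u(\lambda e^{i\theta})}{1-(1-t)u(\lambda)}.
\end{equation*}
For $|\theta|\le1$ we have $|u(\lambda e^{i\theta})|\le1/(e\cos1)<0.7$, and the
first three $\theta$-derivatives of $u(\lambda e^{i\theta})$ are $O(\lambda)$.
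Hence $\ln\chi$ equals its quadratic Taylor polynomial up to
$O(\lambda|\theta|^3)$. For $\lambda\ge1/2$ the variance is at least $c\lambda$,
so $|\chi|\le e^{-c\lambda\theta^2}$ on some fixed interval
$|\theta|\le\theta_0$. This bound extends to $\theta_0\le|\theta|\le\pi$, by
compactness for bounded $\lambda$ and by
$|\chi|\le2\{e^{-\lambda(1-\cos\theta_0)}+u(\lambda)\}$ for large $\lambda$.
Therefore
\begin{equation*}
Ee^{i\theta(S-M)}=e^{-V\theta^2/2}+O(\Lambda|\theta|^3e^{-c\Lambda\theta^2}),
\qquad|\theta|\le\pi.
\end{equation*}
Fourier inversion gives the first claim. Inversion with the additional factor
$e^{i\theta}-1$ gives $P(S=M-1)-P(S=M)=O(\Lambda^{-3/2})$.
\end{proof}

Next we condition on $N$. It is convenient to allow an extra load $x_0\ge0$ on a
\emph{dummy} option, which is included in $Z$ but never counted in $N$. Define
\begin{equation*}
\Omega(\vec\lambda)=\sum_{j=1}^K\min\{1,(\lambda_j-1)^2\},\qquad
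\kappa_r=\frac{1-r/K}{1-1/e}.
\end{equation*}

\begin{lemma}\label{lem:cond}
The following hold uniformly for $0\le r\le0.6K$.

(a) Let $\Omega(\vec\lambda)=o(K)$, $\Lambda=\sum_{j\ge0}\lambda_j$,
$M=\EE_\lambda[Z\mid N=r]$ and $V=\Lambda+K(\kappa_r-1)$. Then $V\asymp\Lambda$
and, uniformly in $m$,
\begin{equation*}
\PP_\lambda(Z=m\mid N=r)=(2\pi V)^{-1/2}\{e^{-(m-M)^2/2V}+o(1)\}.
\end{equation*}

(b) If $\Omega(\vec x)=o(K)$ and $\sum_{j\ge0}x_j=n\ge K$, then
$\EE_{zx}[Z\mid N=r]=n$ for some $z=1+o(1)$.
\end{lemma}

\begin{proof}
We have $\Lambda\ge K-o(K)$ and $\kappa_r>0.6$, so $V\asymp\Lambda$. Given
$N=r$, the set $J$ of unique numbers has probability proportional to
$\prod_{j\in J}\omega_j$, where $\omega_j=u(\lambda_j)/(1-u(\lambda_j))$. Let
$\sigma_r$ be the $r$th elementary symmetric polynomial of the $\omega_j$. All
but $o(K)$ of the $\lambda_j$ lie in $[1/3,3]$, so
$r\sigma_r\ge cK\sigma_{r-1}$. It follows that
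\begin{equation}
\PP_\lambda(j\in J\mid N=r)\le\omega_j\sigma_{r-1}/\sigma_r\le Cu(\lambda_j).
\label{eq:incl}
\end{equation}
Newton's inequality $\sigma_{r-2}\sigma_r\le\sigma_{r-1}^2$, applied with
$\omega_i$ and $\omega_j$ deleted, says that the events $i\in J$ and $j\in J$ are
negatively correlated. Treating positive and negative terms separately, we see
that any sum $\sum_{j\in J}g_j$ has variance at most $C\sum_ju(\lambda_j)g_j^2$.
This is $o(K)$ for $g_j=\mu(\lambda_j)-1$ and for $g_j=\lambda_j-1$. In the
latter case the mean is also $o(K)$, by Eq.~(\ref{eq:incl}).

Given $J$, the variable $Z-r$ is a sum of independent $Y$'s, and $Z$ has mean and
variance
\begin{align*}
M_J&=\lambda_0+\sum_{j\ge1}\mu(\lambda_j)-\sum_{j\in J}\{\mu(\lambda_j)-1\},\\
V_J&=\Lambda-\sum_{j\in J}\lambda_j+\frac{K-r}{e-1}+o(K).
\end{align*}
By Chebyshev's inequality, $M_J=M+o(\sqrt K)$ and $V_J=V+o(K)$ with probability
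$1-o(1)$. Likewise $\sum_{j\in J}\lambda_j\le0.8\Lambda$ with probability
$1-O(1/\Lambda)$. On this last event Lemma~\ref{lem:llt} applies, and it bounds
all point probabilities by $O(\Lambda^{-1/2})$. Averaging over $J$ proves (a).

For (b), fix $z\in[1/2,2]$ and put $\vec\lambda=z\vec x$. Then
$M_J-zn=\sum_{j\in J}(1-\lambda_j)+\sum_{j\notin J}\{\mu(\lambda_j)-\lambda_j\}$,
with $j\ge1$. All but $o(K)$ of the $\lambda_j$ equal $z+o(1)$.
Equation~(\ref{eq:incl}) still holds, so each exceptional index contributes
$O(1)$ on average. Thus
\begin{equation*}
\EE_{zx}[Z\mid N=r]-n=(z-1)(n-K)+(K-r)\{\mu(z)-1\}+o(K).
\end{equation*}
For $z\ne1$ this eventually has the sign of $z-1$, and (b) follows by
continuity.
\end{proof}

We will use the lemma as follows. Suppose that $\Omega(\vec x)=o(K)$ and
$r\le K/2$. Set aside one or two numbers, one of them being $i$, and let $N'$
count the unique numbers among the rest. Regard the numbers set aside as part of
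the dummy, and take $z$ from (b). In the $n$-player game,
\begin{equation*}
P(X_i=1\mid N'=r)=u(zx_i)\,
\frac{\PP_{zx}(Z-X_i=n-1\mid N'=r)}{\PP_{zx}(Z=n\mid N'=r)}.
\end{equation*}
By (a), the fraction is $1+o(1)$ for bounded $x_i$. It is $O(1)$ for
$x_i\le n/2$, and $O(\sqrt n)$ in any case. Hence
\begin{equation}
P(X_i=1\mid N'=r)=
\begin{cases}
u(x_i)+o(1)&\text{if $x_i$ is bounded},\\
O(e^{-x_i/2})&\text{always}.
\end{cases}
\label{eq:single}
\end{equation}

\section{Optimum}
\label{sec:opt}

We now show that an optimal strategy has at least $K-1$ equal loads. We first
show that most loads are close to $1$, then that the bounded loads are exactly
equal, and finally that only one load can be unbounded. The strategy for
comparison is
\begin{equation*}
\vec x_*=(1,\ldots,1,\,n-K+1).
\end{equation*}

Let us collect some bounds valid for every strategy. With $I(z)=z-1-\ln z$,
Stirling's formula gives $\PP_{zx}(Z=n)\asymp n^{-1/2}e^{-nI(z)}$. For
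$0\le t\le1$, define $z=z(t)$ by $\sum_j\mu_t(zx_j)=n$, so that $z(1)=1$. Since
$\mu_t(\lambda)\le\lambda$ for $\lambda\le1$, the indices with $zx_j<1/2$
contribute at most $K/2\le n/2$ to this sum. Also $\mu_t(\lambda)\le C\lambda$
and $|\mu_t(\lambda)-\lambda|\le C$. Hence $z\asymp1$, and Lemma~\ref{lem:llt}
applies to $z\vec x$. Equation~(\ref{eq:tilt}) then gives
\begin{equation}
E\,s^N\le C\,e^{nI(z)}\prod_j\{1-(1-s)u(zx_j)\},\qquad0\le s\le2.
\label{eq:pgf}
\end{equation}
For $s=t$ the reverse inequality also holds, with $c$ in place of $C$.

This has three consequences. First, take $z=1$ and $s=e-1$, for which
$s^{-1/2}\{1+(s-1)/e\}<0.97$. Then $P(N>K/2)=O(0.97^K)$. Writing
$\bar w=w_{\lfloor K/2\rfloor}$, we obtain
\begin{equation}
\sum_{r>K/2}w_rP(N>r)=O(\bar wK\,0.97^K).
\label{eq:tail}
\end{equation}
Second, put $g(t)=\ln\{1-(1-t)/e\}$. We have
$1/e-u(\lambda)\ge c\min\{1,(\lambda-1)^2\}$ and
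$nI(z)+\Omega(z\vec x)\ge c\,\Omega(\vec x)$. The reverse inequality therefore
yields
\begin{equation}
E\,t^N\ge c\exp\{Kg(t)+c(1-t)\Omega(\vec x)\},\qquad0\le t\le1.
\label{eq:lower}
\end{equation}
Third, for $0<t\le1$ let $E_t$ refer to the law of $N$ reweighted by $t^N$. Take
$s=te^\theta$ with $\theta=\pm K^{-1/2}$ in Eq.~(\ref{eq:pgf}), and divide by the
reverse inequality. We find $E_te^{\theta N}\le C\prod_j(1-q_j+q_je^\theta)$
for some $q_j\in[0,1]$ independent of $\theta$. The product is at most
$\exp(\theta\sum_jq_j+1/8)$. Thus $N$ has variance $O(K)$ under $E_t$.

\medskip
\emph{Most loads are close to $1$.} Suppose that $\Omega(\vec x)\ge\eta K$ for a
fixed $\eta>0$. We claim that $F(\vec x)<F(\vec x_*)$ for large $K$. The prizes
are non-increasing, so $F$ is a nonnegative combination of the quantities
$E\min(N,R)=R-E(R-N)_+$ with $1\le R\le K$. It suffices to show that
\begin{equation}
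E(R-N)_+>E_*(R-N)_+
\label{eq:claim}
\end{equation}
for each $R$, where the star refers to $\vec x_*$. Passing to a subsequence, we
may assume that $R/K\to\rho$.

Let $\rho\ge1/e$. Equation~(\ref{eq:pgf}) with $z=1$ shows that $N/K\to1/e$ in
probability under $\vec x_*$. The right side of Eq.~(\ref{eq:claim}) is therefore
$R-K/e+o(K)$. The left side is at least $R-EN$, and
$EN\le\sum_ju(x_j)+O(1)\le K/e-c\eta K+O(1)$.

Let $\rho<1/e$, and put $R'=(R-2K^{2/3})_+$. Then
\begin{equation}
P(N<R)\ge\tfrac12\inf_{0<t\le1}t^{-R'}E\,t^N.
\label{eq:cramer}
\end{equation}
For $R'=0$ this follows by letting $t\to0$. For $EN\le R-K^{2/3}$ it follows from
Chebyshev's inequality at $t=1$. Otherwise, choose $t$ with $E_tN=R-K^{2/3}$. The
reweighted law gives probability at least $1/2$ to $R'\le N<R$, and undoing the
weight proves Eq.~(\ref{eq:cramer}). Equations~(\ref{eq:lower})
and~(\ref{eq:pgf}) now give
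\begin{align*}
K^{-1}\ln E(R-N)_+&\ge\inf_{0<t\le1}\{g(t)-\rho\ln t+c\eta(1-t)\}-o(1),\\
K^{-1}\ln E_*(R-N)_+&\le\inf_{0<t\le1}\{g(t)-\rho\ln t\}+o(1).
\end{align*}
The function $g(t)-\rho\ln t$ vanishes at $t=1$, and its infimum is negative
because $\rho<1/e$. The first infimum is thus strictly larger than the second.
This proves Eq.~(\ref{eq:claim}), so optimal strategies satisfy
$\Omega(\vec x)=o(K)$.

\medskip
\emph{The bounded loads are equal.} Let $\vec x$ be optimal, and choose $i$ with
$x_i\to1$. Suppose that another load $x_j\ne x_i$ stays bounded along a
subsequence. Set aside $i$ and $j$, and put $\Pi_r=P(N'=r)$ and $Z'=Z-X_i-X_j$.
For $r\le K/2$ and $z$ as in Lemma~\ref{lem:cond}(b),
\begin{equation*}
\frac{n!}{n^n}[t^r\zeta^{n-m}]\,\Phi
=\Pi_r\,e^{-z(x_i+x_j)}z^m\,
\frac{\PP_{zx}(Z'=n-m\mid N'=r)}{\PP_{zx}(Z=n\mid N'=r)}.
\end{equation*}
By Lemma~\ref{lem:cond}(a), the fraction is bounded and tends to $1$ for each
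fixed $m$. The $m$th Taylor coefficient of the entire function
$\beta(x_i\zeta,x_j\zeta)$ is $O(3^{-m})$, so we may sum over $m$ in
Eq.~(\ref{eq:pair}). We drop the nonnegative contribution of the term $t$ and use
$\beta(1,b)=e-1$, which holds for every $b$. This gives
\begin{equation*}
\frac{(\partial_i-\partial_j)P(N>r)}{x_j-x_i}
\ge\Pi_r\,e^{-x_i-x_j}\{e-1+o(1)\},\qquad r\le K/2.
\end{equation*}
Since $\sum_{r\le K/2}\Pi_r\to1$, these terms contribute at least
$c\sum_{r\le K/2}w_r\Pi_r$ to $(\partial_i-\partial_j)F/(x_j-x_i)$, and this sum
is positive and at least $\bar w/2$. For the other terms, Eq.~(\ref{eq:tilt}) at
$t=e-1$ and Lemma~\ref{lem:llt} give
\begin{equation*}
\sum_{r>K/2}\frac{n!}{n^n}[t^r\zeta^{n-m}]\,\Phi
\le\frac{\PP_x(N'>K/2,\;Z'=n-m)}{\PP_x(Z=n)}=O(0.97^K)
\end{equation*}
uniformly in $m$. Their contribution is therefore at least $-C\bar w\,0.97^K$.
So $(\partial_i-\partial_j)F$ has the sign of $x_j-x_i$, and bringing the two
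loads closer increases $F$. This contradicts optimality. Every load different
from $x_i$ must tend to infinity.

\medskip
\emph{Only one load is unbounded.} Suppose that $x_j,x_l\to\infty$ with
$j\ne l$, and set these two numbers aside. The law $\Pi_r=P(N'=r)$ depends on
their loads only through $x_j+x_l$. By Eq.~(\ref{eq:single}), for $r\le K/2$,
\begin{equation*}
P(N>r)-P(N'>r)=o(\Pi_r+\Pi_{r-1}).
\end{equation*}
Now replace the two loads by $1$ and $x_j+x_l-1$. The same difference becomes at
least $\{1/e+o(1)\}\Pi_r$. Since $w_r\le w_{r-1}$, and since the terms in
Eq.~(\ref{eq:tail}) are negligible, the replacement increases $F$. This is again
a contradiction.

\medskip
The sequence of games was arbitrary. Together with Lemma~\ref{lem:small}, we have
proved the following.

\begin{theorem}\label{th:form}
There is an absolute constant $K_0$ such that, for all $K\ge K_0$, all $n\ge3$
and every non-increasing list of prizes, each optimal strategy has loads
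$(a,\ldots,a,b)$ with $b\ge a$, up to a permutation.
\end{theorem}

For $n\ge K$, the proof also shows that $a\to1$, and that $b\to\infty$ unless
$b=a$. We call a strategy with $b>a$ \emph{condensed}.

\section{Transition}
\label{sec:trans}

It remains to compare two losses. The uniform strategy overloads every number
slightly, whereas a condensed strategy gives up one number altogether. To treat
them together, put a load $a=1+o(1)$ on each of $k$ numbers, where $k=K$ or
$K-1$, and put the remainder $n-ka\ge0$ on the dummy. Let $N'$ count the unique
numbers among $2,\ldots,k$. With all sums over $r$ restricted to $r\le K/2$,
define
\begin{equation*}
F_k(a)=\sum_rw_rP(N>r),\qquad T_r(a)=P(N'=r,\,X_1=1).
\end{equation*}

One more player on number $1$ creates a unique number if $X_1=0$ and destroys one
if $X_1=1$. If $\tilde P$ refers to $n-1$ players with the same $\vec p$, then
\begin{equation}
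\frac{d}{da}P(N>r)=k\{\tilde P(N'=r,X_1=0)-\tilde P(N'=r,X_1=1)\}.
\label{eq:pivot}
\end{equation}
The first probability equals $T_r(a)/a$. With $Z'=Z-X_1$, the ratio of the second
to the first is
\begin{equation*}
\lambda\,\frac{\PP_{zx}(Z'=n-2\mid N'=r)}{\PP_{zx}(Z'=n-1\mid N'=r)},
\qquad\lambda=za,
\end{equation*}
for any $z>0$. The loads are now equal, so given $N'=r$ the variable $Z'-r$ is a
sum of independent $Y$'s. We choose $z$ so that $Z'$ has conditional mean $n-1$.
Lemma~\ref{lem:llt} then shows that the ratio is $\lambda+O(1/n)$. The condition
on $z$ reads
\begin{equation*}
(k-1-r)\{\mu(\lambda)-1\}+(n/a-k)(\lambda-1)=n(a-1)/a.
\end{equation*}
Its solution is $\lambda-1=(1+o(1))\gamma_r(a-1)$, where
$\gamma_r=n/\{n+K(\kappa_r-1)\}\asymp1$. Therefore
\begin{equation}
\frac{d}{da}P(N>r)=-K\,T_r(a)\{(1+o(1))\gamma_r(a-1)+O(1/n)\}.
\label{eq:slope}
\end{equation}
In particular, each $P(N>r)$ decreases as $a$ moves away from $1$, once
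$|a-1|\ge C/n$.

Let $a=1+v/\sqrt K$ with $v$ bounded. Under $\PP_x$, the count $N'$ is binomial
with parameters $k-1$ and $u(a)$. Its probability at $r$ is
$(1+o(1))e^{(\kappa_r-1)v^2/2}$ times the value at $a=1$. Given $N'=r$, the
variable $Z'$ has mean $n+(\kappa_r-1)v\sqrt K+O(1)$ and variance
$(1+o(1))n/\gamma_r$. Lemma~\ref{lem:llt} gives
\begin{equation}
T_r(a)=(1+o(1))\binom{k-1}{r}\frac{(e-1)^{k-1-r}}{e^{k}}\,
\sqrt{\gamma_r}\;e^{\gamma_r(\kappa_r-1)v^2/2}.
\label{eq:T}
\end{equation}
Integrating Eq.~(\ref{eq:slope}), we find the cost of overloading:
\begin{equation}
F_k(1)-F_k(a)=\sum_rw_rT_r(1)
\Bigl\{\gamma_r\int_0^vy\,e^{\gamma_r(\kappa_r-1)y^2/2}dy+o(1)\Bigr\}.
\label{eq:over}
\end{equation}
The cost of giving up one number is exactly
\begin{equation*}
T:=F_K(1)-F_{K-1}(1)=\sum_rw_rT_r(1),
\end{equation*}
with $k=K$ in the last sum. By Eq.~(\ref{eq:T}), the sum for $k=K-1$ has the same
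order, and $T\ge c\bar w$. The terms in Eq.~(\ref{eq:tail}) are thus exponentially
small compared with~$T$.

Suppose first that a condensed strategy $(a,\ldots,a,b)$ is optimal. Take
$k=K-1$, and put $G(a)=\sum_rw_rP(N=r)$ and $D=F_{K-1}(1)-F_{K-1}(a)$. By
Eq.~(\ref{eq:single}), the payoff of the strategy is
\begin{equation}
F=F_{K-1}(a)+O(e^{-b/2})\,G(a)+O(TK\,0.97^K).
\label{eq:heavy}
\end{equation}
Equation~(\ref{eq:single}) and $w_r\le w_{r-1}$ also give
$G(a)\asymp\sum_rw_rT_r(a)$. Moreover, $P(N=r)=P(N>r-1)-P(N>r)$ implies
$|G'|\le2\sum_rw_r|dP(N>r)/da|$. By Eq.~(\ref{eq:slope}), both $G$ and $F_{K-1}$
change by $o(T)$ on $|a-1|\le C/n$, and $|G'|\le2|F_{K-1}'|$ outside this
interval. Hence $D\ge-o(T)$ and $G(a)\le CT+2D$. Optimality requires
$F\ge F(\vec x_*)\ge F_{K-1}(1)$. Since $b\to\infty$, Eq.~(\ref{eq:heavy}) forces
$D=o(T)$. Equation~(\ref{eq:over}) and the monotonicity in $a$ then give
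\begin{equation}
a=1+o(K^{-1/2}),\qquad F=F_K(1)-T+o(T).
\label{eq:condensed}
\end{equation}

Suppose next that the uniform strategy is optimal. Then $n/K\to1$ by
Sec.~\ref{sec:opt}. Whenever $n/K\to1$ we have $\gamma_r=1/\kappa_r+o(1)$, and
the uniform payoff is $F_K(n/K)+o(T)$, which corresponds to $v=(n-K)/\sqrt K$.
For bounded $v$, the braces in Eq.~(\ref{eq:over}) become $\Psi(\kappa_r,v)+o(1)$,
where
\begin{equation*}
\Psi(\kappa,v)=\frac1\kappa\int_0^vy\,e^{(1-1/\kappa)y^2/2}\,dy.
\end{equation*}
This function increases strictly in $v>0$, and it equals $1$ at
\begin{equation*}
v=\delta(\kappa):=\sqrt{\frac{2\kappa\ln\kappa}{\kappa-1}},\qquad
\delta(1):=\sqrt2 .
\end{equation*}
In view of Eq.~(\ref{eq:T}), the two costs balance at the unique positive root
$v=\delta_w$ of
\begin{equation}
\sum_{r\le K/2}w_r\binom{K-1}{r}\frac{\Psi(\kappa_r,v)-1}{(e-1)^r\sqrt{\kappa_r}}=0.
\label{eq:root}
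\end{equation}
This root lies between the extreme values of $\delta(\kappa_r)$, hence in
$[1.3,1.6]$. Fix $\epsilon>0$. If $v\le\delta_w-\epsilon$, the uniform payoff
exceeds the value in Eq.~(\ref{eq:condensed}), so no condensed strategy is
optimal. If $v\ge\delta_w+\epsilon$, then Eq.~(\ref{eq:over}) and the monotonicity
of $F_K$ put the uniform payoff below $F_K(1)-T\le F(\vec x_*)$, so the uniform
strategy is not optimal.

Finally, we show that the optimum switches only once. Let
$\sqrt K\le n-K\le2\sqrt K$, and suppose that a condensed strategy is optimal for
$n$ players. Keep $\vec p$ fixed and add one player. By Eq.~(\ref{eq:pivot}),
this changes $F_k$ by $p_1F_k'((n+1)p_1)$, where the derivative is taken in the
game with $n+1$ players. Equations~(\ref{eq:slope}) and~(\ref{eq:T}) show that
the change is at most $-cT/\sqrt K$ for the uniform strategy. For the condensed
one it is $o(T/\sqrt K)$, by Eq.~(\ref{eq:condensed}). The error terms in
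Eqs.~(\ref{eq:tail}) and~(\ref{eq:heavy}) are also $o(T/\sqrt K)$, because
$b\asymp\sqrt K$. So the uniform strategy is strictly worse with $n+1$ players,
and a condensed strategy is again optimal. This continues up to $n=K+2\sqrt K$,
beyond which the previous paragraph applies. Taking $n_c$ to be the first $n$
with a condensed optimum, we arrive at our main result.

\begin{theorem}\label{th:trans}
For all sufficiently large $K$ and every non-increasing list of prizes, there is
an integer
\begin{equation*}
n_c=K+(\delta_w+o(1))\sqrt K,
\end{equation*}
with $\delta_w$ given by Eq.~(\ref{eq:root}), that has the following properties.
For $3\le n<n_c$, the uniform strategy is the only optimal one. For $n>n_c$, every
optimal strategy is condensed, with loads
\begin{equation*}
a=1+o(K^{-1/2}),\qquad b=n-K+o(\sqrt K).
\end{equation*}
The lower bound on $K$ and the error terms are uniform in $n$ and in the prizes.
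\end{theorem}

For example, a single prize leaves only the term $r=0$ in Eq.~(\ref{eq:root}), so
that
\begin{equation*}
\delta_w=\sqrt{2e\ln\frac{e}{e-1}}=1.579\ldots
\end{equation*}
For $R$ equal prizes with $R/K\to\rho$, the weights in Eq.~(\ref{eq:root})
concentrate at $r/K=\min(\rho,1/e)$. Then $\delta_w\to\delta(\kappa)$ with
$\kappa=\max\{1,(1-\rho)/(1-1/e)\}$. The threshold falls as prizes are added,
until at $\rho=1/e$ it reaches the value $\sqrt2$ found in Ref.~\cite{bk} for the
mean.

\section{Equilibrium}
\label{sec:ne}

We now consider a single unit prize and let $n\to\infty$, with any $K=K(n)\ge2$.
Let $\vec p$ be any symmetric NE; one exists by Nash's theorem~\cite{nash}. Let
$W_k$ be the chance of winning with number $k$ against $n-1$ opponents, and let
$W$ be the equilibrium payoff. The prize is awarded with probability $nW$.

Every number is used. Indeed, suppose that $p_k=0$. Let $j$ be the next larger
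number in use, or the largest number in use if none exceeds $k$. Then $k$ wins
whenever $j$ would, and $k$ also wins when all the opponents choose $j$. This
gives $W_k>W_j$, which is impossible. Hence $W_k=W$ for all $k$, and
\begin{equation}
W\le(1-p_k)^{n-1}\quad\text{for every }k.
\label{eq:empty}
\end{equation}
If $n/K>3\ln n$, this already gives $nW\le ne^{-(n-1)/K}\to0$. We assume from now
on that $n/K\le3\ln n$.

Our first aim is to justify the Poisson recursion of
Refs.~\cite{ostling,pigolotti} for fixed $n$. Let $k$ be the first number with
$x_k\le3\ln n$. Given that no opponent chooses $k$, each smaller number is unique
with probability $O(n^{-2})$, and there are fewer than $n$ of them. So
$W\ge n^{-3}/2$ for large $n$, and Eq.~(\ref{eq:empty}) gives $x_j=O(\ln n)$ for
all $j$. Put $Q_k=\prod_{j<k}\{1-u(x_j)\}$. From
$W=W_K\le Q_K/\PP_x(Z=n-1)\le C\sqrt n\,Q_K$ we also obtain
$\sum_ju(x_j)=O(\ln n)$.

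Consider an event which requires $X_j\ne1$ for some numbers, fixes $X_j$ to $0$
or $1$ for at most two others, and leaves the rest free. Under $\PP_x$
conditioned on this event, $Z$ has mean $n+O(\ln^2n)$ and variance
$n+O(\ln^3n)$. The loads below $1/2$ add up to $O(\ln n)$, so
Lemma~\ref{lem:llt} applies. It shows that the probability of the event with $n$,
$n-1$ or $n-2$ players is $1+O(n^{-1/2})$ times its probability under $\PP_x$.
In particular,
\begin{equation*}
W=Q_ke^{-x_k}\{1+O(n^{-1/2})\},\qquad1-nW=Q_{K+1}\{1+O(n^{-1/2})\}.
\end{equation*}
It follows that $Q_k-Q_{k+1}=Wx_k\{1+O(n^{-1/2})\}$. Define $U$ by $W=1/(n+U)$.
Summing from $k$ to $K$, we find
\begin{equation}
x_k=\ln y_k+O(n^{-1/2}),\qquad y_k:=U+\sum_{j\ge k}x_j.
\label{eq:profile}
\end{equation}

The value of $U$ is fixed by the number of steps in which $y_k$ descends from
$n+U$ to $U$. Pass to a subsequence with $U/n\to\nu\in[0,\infty]$. If
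$\nu=\infty$, then $\min_kx_k-\ln n\to\infty$, and so $n/K-\ln n\to\infty$. If
$0<\nu<\infty$, we write $K=\sum_k(y_k-y_{k+1})/x_k$ and expand $1/x_k$ by
Eq.~(\ref{eq:profile}). The resulting Riemann sum gives
\begin{equation*}
K=\frac{n}{\ln n}-\frac{n}{\ln^2n}\Bigl\{\int_\nu^{\nu+1}\ln y\,dy+o(1)\Bigr\}.
\end{equation*}
Thus $n/K-\ln n$ tends to the integral, which increases from $-1$ to $\infty$ with
$\nu$. If $\nu=0$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\frac nK\le\frac1n\sum_kx_k^2\le\ln n+\int_0^1\ln y\,dy+o(1)=\ln n-1+o(1).
\end{equation*}
The limit of $n/K-\ln n$ therefore determines $\nu$, and $nW\to1/(1+\nu)$.

We can say more if $K\ge(1+\epsilon)n/\ln n$. Equation~(\ref{eq:profile}) gives
$U=y_K-\ln y_K+o(1)\ge1-o(1)$. Suppose that $U\ge1+\eta$ along a subsequence, for
a fixed $\eta>0$. Then all the loads are bounded away from zero, so only
$O(n/\ln^2n)$ numbers have $y_k\le n/\ln^2n$. Each of the others has load at least
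$(1-o(1))\ln n$. This would give $K\le(1+o(1))n/\ln n$. Hence $U\to1$, and we have
proved the following.

\begin{theorem}\label{th:eff}
Consider any symmetric NE of the single-prize game, and let $n\to\infty$ with
$n/K-\ln n\to\xi\in[-\infty,\infty]$. The probability $nW$ of having a winner
tends to $1$ if $\xi\le-1$, and to $0$ if $\xi=\infty$. Otherwise it tends to
$1/(1+\nu)$, where
\begin{equation*}
(1+\nu)\ln(1+\nu)-\nu\ln\nu=1+\xi.
\end{equation*}
If $K\ge(1+\epsilon)n/\ln n$ for a fixed $\epsilon>0$, then $1-nW=(1+o(1))/n$.
\end{theorem}

We turn to stability, still assuming that $K\ge(1+\epsilon)n/\ln n$. Suppose that
a small fraction $\alpha$ of a large population adopts $\vec p+\vec d$ instead of
$\vec p$, and that opponents are drawn independently. The advantage of a mutant
over a resident is
\begin{equation*}
A(\alpha)=\sum_kd_k\,W_k(\vec p+\alpha\vec d),\qquad A(0)=0.
\end{equation*}
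Evolutionary stability~\cite{weibull} requires $A(\alpha)<0$ for every mutant and
all small $\alpha>0$. Since all the $p_k$ are positive, any $\vec d$ with
$\sum_kd_k=0$ can be scaled down to give a mutant. It is thus enough to find such
a $\vec d$ with $A'(0)>0$.

The derivative of $W_k$ along $\vec d$ is $(n-1)\sum_jd_j\Delta_{jk}$. Here
$\Delta_{jk}$ is the change in the chance of winning with $k$ when an opponent
choosing $j$ joins $n-2$ others. For $j>k$ it is zero, and for $j=k$ it is
$-(1+o(1))W$. For $j<k$, the newcomer helps if $X_j=1$ and harms if $X_j=0$,
provided that $k$ is vacant and no other number below $k$ is unique. The Poisson
comparison above gives
\begin{equation*}
\Delta_{jk}=W\,\frac{(1+o(1))x_j-(1+o(1))}{e^{x_j}-x_j},\qquad j<k.
\end{equation*}
Put $L=n/\ln n$, and let $s=j/L$ range over a compact subset of $(0,1)$.
Equation~(\ref{eq:profile}) with $U\to1$ shows that $x_j\sim\ln n$ and
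$e^{x_j}\sim n(1-s)$. Hence $\Delta_{jk}\sim W/\{L(1-s)\}$.

Choose $d_k=f((k-1)/L)-f(k/L)$, where $f$ is smooth with compact support in
$(0,1)$. Then $\sum_kd_k=0$ and $\sum_{k>j}d_k=f(j/L)$, so
\begin{equation*}
\frac{L\,A'(0)}{(n-1)W}\to-\int_0^1f'^2\,ds-\int_0^1\frac{ff'}{1-s}\,ds
=\int_0^1\Bigl\{\frac{f^2}{2(1-s)^2}-f'^2\Bigr\}ds.
\end{equation*}
Hardy's inequality~\cite{hlp} would make this negative if the coefficient $1/2$
were at most $1/4$. As it is, the integral can be positive. Substituting
$f(s)=\sqrt{1-s}\;h(-\ln(1-s))$ turns it into $\int_0^\infty(h^2/4-h'^2)\,dy$,
which is positive for a sufficiently wide smooth bump $h$.

\begin{theorem}\label{th:ess}
Fix $\epsilon>0$. For all sufficiently large $n$ and all
$K\ge(1+\epsilon)n/\ln n$, no symmetric NE of the single-prize game is
evolutionarily stable. There is a mutant strategy that earns strictly more than
the residents whenever it is sufficiently rare.
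\end{theorem}

\section{Discussion}

We have determined the form of the best common strategy for large $K$, any number
of players and any non-increasing list of prizes. Spreading evenly is best only
until the players outnumber the choices by about $\delta_w\sqrt K$. The load of
one number then jumps from about $1$ to about $\delta_w\sqrt K$, and this number
absorbs essentially all further players.

For a single prize, the results measure the dilemma pointed out in
Ref.~\cite{bb}. By Eqs.~(\ref{eq:pgf}) and~(\ref{eq:lower}), the best common
strategy loses the prize with probability of order $(1-1/e)^K$ for every
$n\ge K$. At $K=n$ the equilibrium loses it with probability about $1/n$. The
ratio of the two payoffs thus tends to $1$, although failure is exponentially more
frequent in equilibrium. The payoffs themselves separate at $n\approx K\ln K$.
Once $n/K-\ln n\to\infty$, selfish players almost never produce a winner, while
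for large $K$ a condensed strategy almost always does.

Our proof gives no explicit value of $K_0$. We expect Theorem~\ref{th:form} to
hold for every $K$, as it does for the mean~\cite{bk}, but we have not proved this
for $n>K$ with $K$ small. The equilibrium with several prizes is not treated here.
Theorem~\ref{th:ess} concerns invasion by mixed strategies, and it does not imply
instability under imitation of winning numbers, as studied in
Ref.~\cite{mohlin}.

\end{document}
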